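# Dimension-Free Error Feedback Must Forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under smoothness and bounded variance alone, the known rates for error feedback with top-$k$ or rank-$r$ compression are vacuous for the first $d/k$ or $p/r$ steps. We determine when this dependence on the dimension can be removed. We study compressed-momentum error feedback with fixed momentum, feedback decay $\gamma$, and tuned step size and weight decay. The compressor is any projection onto a closed symmetric cone. Let the objective be convex and $L$-smooth, with noise level $\sigma$ and a minimiser of atomic norm at most $D$. For $\gamma$ near $1$, the worst-case error after $T$ steps, over all dimensions, has order

$$\min\Big\{LD^2,\ \frac{LD^2}{(1-\gamma)T}+\sqrt{1-\gamma}\,\sigma D\Big\}$$

up to one logarithm. Convergence is therefore dimension-free if and only if $1/T\ll1-\gamma\ll1$. Classical error feedback, which has $\gamma=1$, fails for every step size, even with exact gradients and a $1$-sparse minimiser. The best decay is about $1-\gamma=T^{-2/3}$, with error about $T^{-1/3}$. Returning the decayed weights to the buffer improves this to the optimal $T^{-1/2}$. No structure is assumed of the gradients, the Hessian or the noise.

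## 1 Introduction

Error feedback stores what a compressor drops and offers it to the compressor again (Seide et al., 2014; Stich et al., 2018; Karimireddy et al., 2019). For a smooth convex objective whose minimiser lies at distance $R$, its error after $T$ steps is

$$O\Big(\frac{LR^2}{\alpha T}+\frac{\sigma R}{\sqrt T}\Big) \tag{1}$$

(Stich and Karimireddy, 2020). The contraction constant $\alpha$ equals $k/d$ for top-$k$ selection on $\mathbb R^d$, and $r/p$ for rank-$r$ truncation of $p\times p$ matrices. With the message size fixed, (1) deteriorates without limit as the model grows. This happens even when the displacement to be learned has rank one.

Moayedikia (2026) asked whether $\alpha$ has to appear. That paper studies a recursion which compresses the momentum and multiplies the stored error by a decay $\gamma$. For $\gamma<1$ it bounds the buffer independently of the dimension. The resulting bound on the objective has an additive $O(\log^2T)$ floor, so it does not give convergence. On the evidence of experiments, the paper suggests that an intermediate $\gamma$ should be best.

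We settle both points. Theorem 4.1 gives matching upper and lower bounds, up to a logarithm, for the dimension-free error as a function of $\gamma$. One term is the bias caused by forgetting. The other is the cost of remembering, and at $\gamma=1$ it does not tend to zero. An undecayed buffer integrates many small gradient entries for a long time. Each one overshoots when it is finally applied, and its correction then waits behind all the others. The leakage that earlier analyses treat as an error is thus necessary for a dimension-free rate.

The upper bound comes from changing what the buffer is compared with. The usual argument shows that the buffer is close to zero. We compare it with the value it would take if there were no noise and nothing had been sent. This gives an energy inequality (Lemma 3.2) in which the recursion behaves like steepest descent for a norm between the Euclidean norm and the atomic norm of the compressor. In effect, a compressor of rank $r$ does the work of one of rank about $r/(1-\gamma)$.

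Theorem 4.3 turns this into a last-iterate bound for convex problems. Theorem 4.5 gives the non-convex counterpart, which needs no weight decay. Propositions 4.6–4.8 supply the lower bound. Theorem 5.1 shows that one extra term in the accumulator restores the $T^{-1/2}$ rate of uncompressed SGD.

The results have two main limits. Parameters are constant along a run, and the lower bound weakens in proportion to $1-\beta$ as the momentum $\beta$ approaches $1$. Also, the buffer remains dense, so the results concern the size of the updates and not the memory of the optimizer.

## 2 Setting

### 2.1 The recursion

Let $\mathcal H$ be a Euclidean space of any finite dimension, with norm $\|\cdot\|$. For matrices this is the Frobenius norm.

**Definition 2.1 (Cone-projection compressor).** Let $S\subseteq\mathcal H$ be a closed set that spans $\mathcal H$ and satisfies $cS\subseteq S$ for all real $c$. The compressor $\mathcal P(B)$ is any measurable choice of a point of $S$ nearest to $B$.

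Top-$k$ selection, truncated SVD, and their layerwise and blockwise versions are all of this form.

**Assumption 2.2 (Algorithm).** Fix a momentum $\beta\in[0,1)$, a feedback decay $\gamma\in[0,1]$, a step size $a\ge0$ and a weight decay $\tau\in[0,1]$. Starting from $X_1=M_0=E_0=0$,

$$\begin{aligned}B_t&=\beta M_{t-1}+\gamma E_{t-1}+aG_t, & M_t&=\mathcal P(B_t),\\ E_t&=B_t-M_t, & X_{t+1}&=(1-\tau)X_t-M_t .\end{aligned} \tag{2}$$

At $\tau=0$ this is the recursion of Moayedikia (2026) with a constant step, the factor $1-\beta$ being absorbed into $a$. The origin is placed at the initial point, so $X_t$ is a displacement and weight decay pulls towards the initialisation.

**Assumption 2.3 (Objective and noise).** The function $f$ has an $L$-Lipschitz gradient and a finite infimum $f^\star$. The stochastic gradient is $G_t=\nabla f(X_t)+\xi_t$. Conditionally on the past, $\mathbb E\,\xi_t=0$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

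Assumption 2.3 holds throughout. All iterates have finite second moments, since $\|M_t\|,\|E_t\|\le\|B_t\|$ by Lemma 3.1.

### 2.2 Notation

Write $\lambda=1-\gamma$ and $\rho=1-\tau$. When $\gamma>\beta$, put

$$\theta=1-\beta/\gamma,\qquad \eta=a/\theta,\qquad b_t=B_t/\theta,\qquad h_t=\|M_t\|/\theta .$$

The accumulator in (2) then obeys

$$b_t=\gamma(b_{t-1}-M_{t-1})+\eta G_t . \tag{3}$$

If $\gamma\ge(1+\beta)/2$, then $\lambda\le(1-\beta)/2\le\theta\le1$.

### 2.3 Relation to existing schemes

Classical error feedback is (2) with $\beta=0$, $\gamma=1$ and $\tau=0$. Apart from quantization, the buffer of SparseLoCo (Sarfi et al., 2025) has $\beta=0$ and $\gamma=0.95$. The buffer of DeMo (Peng et al., 2024) follows (3), with $\theta$ as its subtraction coefficient and $\gamma=0.999$ by default. These two methods also use local steps or nonlinear updates, which we do not analyse.

## 3 Geometry of the compression

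### 3.1 The atomic norm

The cone defines the atomic norm (Chandrasekaran et al., 2012)

$$\|U\|_S=\inf\Big\{\sum_i\|U_i\| : U=\sum_iU_i,\ U_i\in S\Big\}\ \ge\ \|U\| .$$

For top-$k$ this is the $k$-support norm of Argyriou et al. (2012).

**Lemma 3.1 (Splitting and duality).** *If $M=\mathcal P(B)$, then $\langle B,M\rangle=\|M\|^2$, and $|\langle B,U\rangle|\le\|M\|\,\|U\|_S$ for every $U$.*

*Proof.* The function $c\mapsto\|B-cM\|^2$ is minimised at $c=1$. This gives the first claim, which is the orthogonal splitting of Moayedikia (2026). For a unit vector $V\in S$, comparing $M$ with $\langle B,V\rangle V\in S$ gives
$$\|B\|^2-\|M\|^2\le\|B\|^2-\langle B,V\rangle^2 .$$
Hence $|\langle B,U_i\rangle|\le\|M\|\|U_i\|$ for $U_i\in S$. Sum over a decomposition of $U$. ∎

Equality holds at $U=M$, so $\|\mathcal P(\cdot)\|$ is the dual norm of $\|\cdot\|_S$. Since $\|\mathcal P(B)\|^2\ge\alpha\|B\|^2$, we always have $\|U\|_S^2\le\|U\|^2/\alpha$.

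The atomic norm can be much smaller than this. For rank-$r$ truncation and $U$ of rank $s$, grouping the singular values into blocks of $r$ gives

$$\|U\|_S^2\le\lceil s/r\rceil\,\|U\|^2 . \tag{4}$$

### 3.2 An energy inequality

Let $\beta<\gamma<1$ and $\eta>0$. Define the norm

$$\|U\|_\lambda^2=\|U\|^2+\frac\lambda\theta\|U\|_S^2 ,$$

and let $\|\cdot\|_{\lambda*}$ be its dual. Introduce the discounted sums

$$\bar g_t=\lambda\sum_{s=1}^t\gamma^{t-s}\nabla f(X_s),\qquad \zeta_t=\sum_{s=1}^t\gamma^{t-s}\xi_s,\qquad z_t=\sum_{s=1}^t\gamma^{t-s}M_s .$$

Put $w_t=\eta\zeta_t-z_t$ and $W_t=\mathbb E\|w_t\|^2$, so that $W_0=0$.

**Lemma 3.2 (Energy inequality).** *For every $t\ge1$,*

$$\mathbb E\langle\bar g_t,M_t\rangle\ \ge\ \frac\eta2\,\mathbb E\|\bar g_t\|_{\lambda*}^2+\frac\lambda{2\eta}(W_t-\gamma W_{t-1})-\eta\lambda\sigma^2 .$$

*Proof.* Let $\hat w_t=\gamma w_{t-1}+\eta\xi_t$. Unrolling (3) gives
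$$b_t=\frac\eta\lambda\bar g_t+\hat w_t,\qquad w_t=\hat w_t-M_t .$$
By Lemma 3.1, $\langle b_t,M_t\rangle=\theta h_t^2\ge\|M_t\|^2$. Put $J_t=\theta h_t^2+\lambda\|\hat w_t\|^2$. Expanding $\|w_t\|^2$ gives

$$\frac{2\eta}\lambda\langle\bar g_t,M_t\rangle\ge\theta h_t^2+\|w_t\|^2-\|\hat w_t\|^2=J_t+\|w_t\|^2-(1+\lambda)\|\hat w_t\|^2 .$$

For every $U$, Lemma 3.1 and Cauchy–Schwarz give

$$\frac\eta\lambda\langle\bar g_t,U\rangle\le h_t\|U\|_S+\|\hat w_t\|\|U\|\le\sqrt{J_t/\lambda}\ \|U\|_\lambda .$$

Thus $J_t\ge(\eta^2/\lambda)\|\bar g_t\|_{\lambda*}^2$. Finally, the noise is centred and $(1+\lambda)\gamma\le1$, so
$$(1+\lambda)\,\mathbb E\|\hat w_t\|^2\le\gamma W_{t-1}+2\eta^2\sigma^2 .$$
Combine the three estimates and multiply by $\lambda/(2\eta)$. ∎

## 4 The rate

### 4.1 Main result

Call an *instance* a choice of space, compressor, convex objective and noise as in §2.1, such that $f$ has a minimiser $X^\star$ with $\|X^\star\|_S\le D$. The dimension is unrestricted.

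The output may be any average
$$\hat X=\sum_{t=0}^T\pi_tX_{t+1},\qquad 0\le\pi_0\le\dots\le\pi_T,\quad \sum_t\pi_t=1 .$$
This covers the last iterate and the uniform, polynomial and exponential averages. Define

$$\mathcal E_T(\gamma)=\inf_{a,\tau,\pi}\ \sup_{\text{instances}}\ \mathbb Ef(\hat X)-f^\star .$$

**Theorem 4.1 (The two costs of the feedback decay).** *For all $\beta\in[0,1)$, $\gamma\in[0,1]$ and $T\ge1$,*

$$\mathcal E_T(\gamma)\ \ge\ 2^{-14}(1-\beta)\,\min\Big\{LD^2,\ \frac{LD^2}{\lambda T}+\sqrt\lambda\,\sigma D\Big\}. \tag{5}$$

*This holds already for top-$k$ on $\mathbb R^d$, for any $k$, any $d\ge9kT$ and any tie-breaking rule, with $X^\star$ having at most one nonzero entry. If $\gamma\ge(1+\beta)/2$, then also*

$$\mathcal E_T(\gamma)\ \le\ 134\,\min\Big\{LD^2,\ \frac{LD^2\log(3+\lambda T)}{\lambda T}+\sqrt\lambda\,\sigma D\Big\}. \tag{6}$$

*At $\lambda=0$ both minima are read as $LD^2$.*

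**Corollary 4.2 (Forgetting is necessary and sufficient).** *Fix $\beta$ and $L,\sigma,D>0$. Then $\mathcal E_T(\gamma_T)\to0$ if and only if $\gamma_T\to1$ and $(1-\gamma_T)T\to\infty$. Moreover, $\inf_\gamma\mathcal E_T(\gamma)$ is $\Omega(T^{-1/3})$ and $O((\log T/T)^{1/3})$.*

*Proof.* The equivalence is read from (5) and (6). For every $\lambda$ we have $1/(\lambda T)+\sqrt\lambda\ge T^{-1/3}$. For the upper estimate take $\lambda=(\log T/T)^{2/3}$. ∎

### 4.2 Upper bounds

**Theorem 4.3 (Convex objectives, last iterate).** *Let $f$ be convex. Suppose that $\beta<\gamma<1$, $0<\eta\le\lambda/(128L)$ and $0<\tau\le\lambda/2$. Then for every $U\in\mathcal H$,*

$$\mathbb Ef(X_{T+1})-f(U)\ \le\ 6\rho^T\big(f(0)-f^\star\big)+\frac{\tau}{2\eta}\|U\|_\lambda^2+\frac{2\eta\lambda\sigma^2}\tau .$$

The proof is in Appendix A. The comparator $U$ is arbitrary, so it is enough that some nearly optimal point has small atomic norm.

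**Corollary 4.4 (Tuned form).** *Let $f$ be convex, $\beta<\gamma<1$ and $\lambda T\ge3$. Let $Q>0$ satisfy $Q\ge\|X^\star\|_\lambda$. Take*
$$\tau=\frac{\log(\lambda T)}T,\qquad \eta=\min\Big\{\frac\lambda{128L},\ \frac{\tau Q}{2\sigma\sqrt\lambda}\Big\}.$$
*Then*

$$\mathbb Ef(X_{T+1})-f^\star\le\frac{67\,LQ^2\log(\lambda T)}{\lambda T}+2\sqrt\lambda\,\sigma Q .$$

*Proof.* We have $\tau\le\lambda/2$, $\rho^T\le1/(\lambda T)$ and $f(0)-f^\star\le LQ^2/2$. Substitute these into Theorem 4.3. ∎

Suppose that the displacement $X^\star$ has rank $s$ and Euclidean norm $R$. By (4) we may take $Q^2=2R^2$ whenever $\lceil s/r\rceil\le\theta/\lambda$. With exact gradients and fixed $\beta$, choosing $\lambda$ of order $1/\lceil s/r\rceil$ gives error $O(\lceil s/r\rceil LR^2\log T/T)$. The rank of the displacement has replaced the width of the model in (1).

The next result applies to the recursion without weight decay.

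**Theorem 4.5 (Non-convex objectives).** *Suppose that $\tau=0$, $\beta<\gamma<1$, $0<\eta\le\lambda/(128L)$ and $\lambda T\ge1$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_{t+1})\|_{\lambda*}^2\ \le\ \frac{42\,(f(0)-f^\star)}{\eta T}+9\lambda\sigma^2 .$$

The proof is in Appendix A. To read the left side for rank-$r$ truncation, let $U$ be the best approximation of a matrix $G$ of rank $r\lfloor\theta/\lambda\rfloor$. By (4), $\|U\|_\lambda^2\le2\|U\|^2$, and hence $\|G\|_{\lambda*}^2\ge\|U\|^2/2$.

Now take $\eta=\lambda/(128L)$ and $\lambda$ of order $T^{-1/2}$. The theorem gives the $T^{-1/2}$ rate of SGD for the energy in the leading $\Theta(r\sqrt T)$ singular values of the gradient. Once $\lambda\le\theta\alpha$, it controls the whole gradient.

### 4.3 Necessity of both terms

Fix $a,\tau,\pi$, and let the compressor be top-$k$ on $\mathbb R^d$ with $d\ge9kT$. Coordinates that a construction does not use have zero gradient and zero noise. Put

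$$H_t=\sum_{j=0}^{t-1}\rho^j,\qquad H=H_T,\qquad K=\frac{aH}{1-\beta}.$$

We call $K$ the *reach*. It bounds the distance that a gradient of size one can move the iterate in one dimension.

The weights $\pi_t$ are nondecreasing, so $\sum_t\pi_t\,t\ge T/2$. Also $H_t\ge tH/T$. We will use

$$X_{t+1}=-\sum_{j=1}^t\rho^{t-j}M_j,\qquad \sum_t\pi_tH_t\ge H/2 . \tag{7}$$

For $c>0$, let $\chi_c$ be the function with $\chi_c(0)=0$ and $\chi_c'(y)=\min\{1,y_+/c\}$. It is convex, nondecreasing and nonnegative, and $\chi_c(y)\ge y-c/2$.

The first proposition shows that the reach must be long. The other two show what a long reach costs.

**Proposition 4.6 (Short reach).** *There is a noiseless instance with $f(\hat X)-f^\star\ge\frac18D^2\min\{L,1/K\}$.*

*Proof.* Let $g=\frac D2\min\{L,1/K\}$. Let $f$ depend on one coordinate $x$, with derivative $L(x-D)$ clipped to $[-g,g]$. Then $M_t=B_t$ and $\|M_t\|\le ag/(1-\beta)$. Every iterate therefore has norm at most $Kg\le D/2$. Hence
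$$f(\hat X)-f^\star\ge\frac{gD}2-\frac{g^2}{2L}\ge\frac{gD}4 .\qquad ∎$$

**Proposition 4.7 (The cost of remembering).** *Let $\varepsilon=(1-\beta)/(1+\lambda T)$. If $KL\varepsilon\ge960$, there is a noiseless instance with a $1$-sparse minimiser and $f(\hat X)-f^\star\ge\varepsilon LD^2/3072$.*

The proof is in Appendix A. The instance has one useful coordinate and a reservoir of $kT$ coordinates with small equal gradients. The reservoir forces every update to be large, and large updates overshoot.

**Proposition 4.8 (The cost of forgetting).** *If $\lambda T\ge1$, $\sigma>0$ and $(1-\beta)KL\ge4$, there is an instance with $X^\star=0$ on which, surely, $f(\hat X)-f^\star\ge(1-\beta)K\lambda\sigma^2/36$.*

*Proof.* Use $N=\lceil8k/\lambda\rceil$ coordinates, so that $N\le9k/\lambda\le d$, and let $\mathbf 1$ be their indicator. Put $A=\sigma/\sqrt k$ and $g=kA/N$. Let $I_t$ be independent uniform $k$-subsets of these coordinates. Define

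$$f(X)=\chi_c\big(g\langle\mathbf 1,X\rangle\big),\qquad c=g^2N/L,\qquad \xi_t=g\mathbf 1-A\mathbf 1_{I_t}.$$

Then $f$ is convex and $L$-smooth, and $f(0)=f^\star=0$. The noise is centred and $\|\xi_t\|\le\sigma$.

Every entry of $-G_t$ is at least $-2g$, and those in $I_t$ are at least $A-2g$. We claim that all entries of $-B_t/a$ are at least $-2g/\lambda\ge-A/4$, and that all selected entries are at least $3A/4$.

Assume the claim at time $t-1$. The entries carried forward are then at least $-2g\gamma/\lambda$, which also holds at $t=1$. This gives the first part at time $t$. It also shows that the $k$ entries in $I_t$ are at least $3A/4$. The selected entries thus have magnitude at least $3A/4$, so they are positive.

By (7), $\langle\mathbf 1,\hat X\rangle\ge\frac38akAH$. Since $gkA=g^2N=\sigma^2k/N$ and $aHL\ge4$,

$$f(\hat X)\ge\frac{\sigma^2k}N\Big(\frac38aH-\frac1{2L}\Big)\ge\frac{\lambda\sigma^2}9\cdot\frac{aH}4 .\qquad ∎$$

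*Proof of Theorem 4.1.* Let $\mathcal E$ be the worst-case error for the fixed $a,\tau,\pi$. Apply Proposition 4.7 if $KL\varepsilon\ge960$, and Proposition 4.6 otherwise. In both cases

$$\mathcal E\ge\frac{\varepsilon LD^2}{7680}\ge\frac{1-\beta}{15360}\min\Big\{LD^2,\frac{LD^2}{\lambda T}\Big\}.$$

This proves (5) when $\lambda T<1$ or $\sigma=0$.

In the remaining case, suppose first that $(1-\beta)KL<4$. Proposition 4.6 then gives $\mathcal E\ge(1-\beta)LD^2/32$. If instead $(1-\beta)KL\ge4$, the geometric mean of Propositions 4.6 and 4.8 gives $\mathcal E\ge\sqrt{(1-\beta)\lambda}\,\sigma D/17$. Either way,
$$\mathcal E\ge\frac{1-\beta}{32}\min\{LD^2,\sqrt\lambda\,\sigma D\}.$$
Now (5) follows from $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$.

For (6), the choice $a=0$ has error at most $LD^2/2$. This suffices when $\lambda T<3$. For $\lambda T\ge3$, apply also Corollary 4.4 with $Q^2=2D^2$, which is allowed because $\lambda\le\theta$. ∎

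**Remark 4.9 (Truncated SVD).** Let the objectives depend on the diagonal of a square matrix. On diagonal matrices, top-$r$ selection is a valid truncated SVD. With that selection, (5) holds for rank-$r$ compression and a minimiser of rank at most one.

## 5 Recovering the rate of SGD

Theorem 4.1 rules out the rate $T^{-1/2}$ for (2). One change attains it. We decay the weights at the same rate as the buffer, and return what the decay removes to the accumulator:

$$\begin{aligned}B_t&=\beta M_{t-1}+\gamma E_{t-1}+\theta(\eta G_t-\lambda X_t), & M_t&=\mathcal P(B_t),\\ E_t&=B_t-M_t, & X_{t+1}&=\gamma(X_t-M_t).\end{aligned} \tag{8}$$

Each step still uses one stochastic gradient, one projection and one buffer.

**Theorem 5.1 (No floor and no contraction constant).** *Let $f$ be $\mu$-strongly convex, with $0\le\mu\le L$, and let $X^\star$ be a minimiser. Put $R=\|X^\star\|$ and $D=\|X^\star\|_S$. Run (8) with $0<\lambda=4\eta L\le(1-\beta)/2$. Set*

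$$\omega_t=(1-\eta\mu/2)^{-t},\qquad \Omega=\sum_{t=1}^T\omega_t,\qquad \Sigma^2=2\sigma^2+\frac{640\,L^2D^2}{1-\beta}.$$

*Then*

$$\frac1\Omega\sum_{t=1}^T\omega_t\big(\mathbb Ef(X_t)-f^\star\big)\le\frac{R^2}{\eta\Omega}+\eta\Sigma^2 .$$

The proof is in Appendix A. By convexity, the bound also holds at the weighted average of the iterates.

For $\mu=0$ and $T\ge1/(1-\beta)$, the step $\eta=R/(\Sigma\sqrt T)$ is admissible. It gives

$$\frac{2R\Sigma}{\sqrt T}=O\Big(\frac{\sigma R}{\sqrt T}+\frac{LRD}{\sqrt{(1-\beta)T}}\Big). \tag{9}$$

No method improves on the order $\sigma R/\sqrt T$ for large $T$, even without compression (Nemirovski and Yudin, 1983). Thus (9) is optimal in $T$. For fixed $\beta$ and $\sigma\ge LD$ it matches that lower bound up to a constant.

For $\mu>0$ and $T/\log T\ge32L/(\mu(1-\beta))$, the step $\eta=4\log T/(\mu T)$ gives error $O(\Sigma^2\log T/(\mu T))$. This is the setting in which the bound of Moayedikia (2026) has its floor.

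**Remark 5.2 (Several workers).** Suppose that several workers sample gradients of the same $f$ and keep their own buffers, and that the model moves by the average of their messages. Theorems 4.3, 4.5 and 5.1 hold unchanged.

For the first two, average Lemma 3.2 over the workers and bound $\|z_t\|^2$ by the average of the workers' squared norms. For the third, use the mean buffer in the potential of Appendix A, and add the mean squared deviation of the buffers from it. The decay step contracts this added term, and the gradient step changes it only through the noise. No speedup in the number of workers is claimed.

## 6 Related work

The bound (1), and the analyses of EF21 and its momentum variant (Richtárik et al., 2021; Fatkhullin et al., 2023), use the compressor only through $\alpha$. For that class of compressors there are lower bounds (Huang et al., 2022) and tight analyses (Berg Thomsen et al., 2026). They do not decide what a greedy projection can achieve when the solution is simple. Sahu et al. (2021) avoid $\alpha$ by thresholding, which gives up a fixed message size. Richtárik et al. (2023) improve it when features are rare. Our bounds keep the message size fixed and place no condition on the gradients.

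Decayed buffers go back at least to Wu et al. (2018). The recursion and the cone-projection viewpoint used here are taken from Moayedikia (2026). A recent preprint (arXiv:2612.43280) studies the shift that decay introduces into statistical inference. The experiments of Peng et al. (2024) find their best decay inside the tested range. We know of no earlier proof that decay is necessary for a dimension-free rate, and no earlier matching bounds in $\gamma$.

Dimension-free rates in an atomic norm are standard for conditional gradient methods (Jaggi, 2013). With one sample per step, these methods reach $T^{-1/3}$ under bounded variance (Mokhtari et al., 2020), and $T^{-1/2}$ under further smoothness of the samples (Zhang et al., 2020). With nested loops and growing batches they reach optimal counts of both gradients and linear minimisations (Lan and Zhou, 2016). We do not improve those counts. Acharya et al. (2019) obtain sublinear communication for linear models by random sparsification. None of these results analyses the recursion (2).

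Several ingredients of our proofs are borrowed. Reading weight decay as a conjugate penalty follows Chen et al. (2024). Averaged linear models appear in Nesterov (2009). The first half of the potential for Theorem 5.1 uses the virtual iterate of Stich et al. (2018). The recursion (8) is a relative of Online Frank–Wolfe (Hazan and Kale, 2012), which also takes one greedy step per round on a regularised sum of gradients.

## 7 Conclusion

The contraction constant can be removed from the rate of error feedback under the standard assumptions, and the atomic norm of the displacement takes its place. For (2) this is possible exactly when the memory horizon $1/(1-\gamma)$ is long in absolute terms and short compared with the run. At a fixed decay near $1$, the worst-case floor has order $\min\{LD^2,\sqrt{1-\gamma}\,\sigma D\}$, so it grows with the displacement. Returning the decayed weights to the buffer gives the optimal dependence on $T$.

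Several questions remain. A logarithm separates (5) from (6). The lower bound does not cover time-varying parameters or an output chosen by inspecting the trajectory. The bounds on function values use weight decay, and the exact exponent at $\tau=0$ is not determined. The second term of (9) is not claimed to be optimal when the noise is small. Heterogeneous workers and preconditioning are not treated.

## Appendix A. Proofs

### Proof of Theorems 4.3 and 4.5

Normalise $f^\star=0$ and put $F=f(0)$. Smoothness gives $\|\nabla f(0)\|^2\le2LF$. Assume $0\le\tau\le\lambda/2$, and set $X_t=M_t=0$ for $t\le0$.

For a sequence $c_0,\dots,c_T$, write

$$[c]=c_T+\lambda\sum_{t=0}^{T-1}\rho^{T-t}c_t .$$

We have $\rho\ge1/2$ and $1-\gamma/\rho\ge\lambda/2$. Hence $[(\gamma^t)_t]\le3\rho^T$. Moreover, for any nonnegative sequence with $c_0=0$,

$$\sum_{t=1}^T\rho^{T-t}(c_t-\gamma c_{t-1})=c_T+\Big(1-\frac\gamma\rho\Big)\sum_{t=0}^{T-1}\rho^{T-t}c_t\ge\tfrac12[c]. \tag{10}$$

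*Step 1: movement over one memory horizon.* Define

$$q_t=\lambda\sum_{j\ge0}\gamma^j\|X_{t+1}-X_{t-j}\|^2 .$$

We show that $[q]\le8[\|z\|^2]$. Put
$$\bar X_t=\lambda\sum_{j\ge0}\gamma^jX_{t-j},\qquad y_t=\bar X_t-X_{t+1},\qquad v_t=\lambda\sum_{j\ge0}\gamma^j\|X_{t-j}-\bar X_t\|^2 .$$
The variance decomposition gives

$$q_t=\|y_t\|^2+v_t,\qquad v_t=\gamma v_{t-1}+\lambda\gamma\|y_{t-1}\|^2 .$$

Let $Y=\sum_{t<T}\rho^{T-t}\|y_t\|^2$ and $Z=\sum_{t<T}\rho^{T-t}\|z_t\|^2$. By (10) and $\gamma\le\rho$, we have $[v]\le2\lambda Y$.

Since $X_s-X_{s+1}=M_s+\tau X_s$,

$$y_t=\sum_{j\ge0}\gamma^j(X_{t-j}-X_{t-j+1})=z_t-\bar z_t,\qquad\text{where } \bar z_t=-\tau\sum_{j\ge0}\gamma^jX_{t-j}.$$

The update of $X_t$ gives $\bar z_{t+1}=\rho\bar z_t+\tau z_t$, with $\bar z_0=0$. Therefore
$$\|\bar z_{t+1}\|^2=\rho\|\bar z_t\|^2+\tau\|z_t\|^2-\tau\rho\|y_t\|^2 .$$
Multiplying by $\rho^{T-t}$ and summing over $t<T$ gives $\rho\|\bar z_T\|^2=\tau(Z-\rho Y)$.

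For $\tau>0$ it follows that $Y\le2Z$ and $\|\bar z_T\|^2\le\lambda Z$. For $\tau=0$ both hold because $\bar z_t=0$. Thus

$$[q]\le\|y_T\|^2+3\lambda Y\le2\|z_T\|^2+8\lambda Z\le8[\|z\|^2].$$

Now $z_t=\eta\zeta_t-w_t$ and $\mathbb E\|\zeta_t\|^2\le\sigma^2/\lambda$. With $\eta L\le\lambda/128$ we obtain

$$2L\,\mathbb E[q]\le32L[W]+\frac{32L\eta^2\sigma^2}\lambda[1]\le\frac\lambda{4\eta}[W]+\frac{\eta\sigma^2}4[1]. \tag{11}$$

*Step 2: an averaged linear model.* Let

$$\ell_t(X)=\lambda\sum_{s=1}^t\gamma^{t-s}\big(f(X_s)+\langle\nabla f(X_s),X-X_s\rangle\big),\qquad A_t=\ell_t(X_{t+1}).$$

The function $\ell_t$ is affine with gradient $\bar g_t$, and $A_0=0$.

Apply the smoothness upper bound for $f(X_{t+1})$ around each $X_s$, with weight $\lambda\gamma^{t-s}$. Give the remaining weight $\gamma^t$ to the inequality $f(X)\le2F+L\|X\|^2$. This yields, for $t\ge0$,

$$f(X_{t+1})\le A_t+\nu_t,\qquad \nu_t=Lq_t+2\gamma^tF .$$

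Consequently $\ell_t(X_t)=\gamma A_{t-1}+\lambda f(X_t)\le A_{t-1}+\lambda\nu_{t-1}$. Since $X_{t+1}=\rho X_t-M_t$,

$$A_t\le\rho(A_{t-1}+\lambda\nu_{t-1})+\tau\ell_t(0)-\langle\bar g_t,M_t\rangle .$$

Unrolling, and using $f(X_{T+1})\le A_T+\nu_T$, gives

$$f(X_{T+1})\le L[q]+6\rho^TF+\sum_{t=1}^T\rho^{T-t}\big(\tau\ell_t(0)-\langle\bar g_t,M_t\rangle\big).$$

Take expectations and insert Lemma 3.2. By (10), the terms in $W_t$ contribute at most $-\frac\lambda{4\eta}[W]$. Add $L\,\mathbb E[q]$ to both sides and apply (11). The result is

$$\begin{aligned}\mathbb Ef(X_{T+1})+L\,\mathbb E[q]\le{}&6\rho^TF+\frac{\eta\sigma^2}4[1]\\&+\sum_{t=1}^T\rho^{T-t}\,\mathbb E\Big(\tau\ell_t(0)-\frac\eta2\|\bar g_t\|_{\lambda*}^2+\eta\lambda\sigma^2\Big).\end{aligned} \tag{12}$$

Convexity has not been used so far.

*Step 3: Theorem 4.3.* Convexity and $f\ge0$ give $\ell_t(U)\le f(U)$. Hence $\ell_t(0)\le f(U)+\|\bar g_t\|_{\lambda*}\|U\|_\lambda$, and

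$$\tau\ell_t(0)-\frac\eta2\|\bar g_t\|_{\lambda*}^2\le\tau f(U)+\frac{\tau^2}{2\eta}\|U\|_\lambda^2 .$$

Substitute this into (12). The theorem follows from $\sum_t\rho^{T-t}\le1/\tau$ and $[1]\le1+\lambda/\tau\le3\lambda/(2\tau)$.

*Step 4: Theorem 4.5.* Now $\rho=1$ and $[1]=1+\lambda T\le2\lambda T$. Since $f\ge0$, (12) gives

$$\frac\eta2\sum_{t=1}^T\mathbb E\|\bar g_t\|_{\lambda*}^2+L\lambda\sum_{t=1}^T\mathbb Eq_t\le6F+\tfrac32\eta\lambda\sigma^2T .$$

We also have

$$\nabla f(X_{t+1})-\bar g_t=\lambda\sum_{j\ge0}\gamma^j\big(\nabla f(X_{t+1})-\nabla f(X_{t-j})\big)+\gamma^t\nabla f(0).$$

Because $\|\cdot\|_{\lambda*}\le\|\cdot\|$, Jensen's inequality gives
$$\|\nabla f(X_{t+1})\|_{\lambda*}^2\le3\|\bar g_t\|_{\lambda*}^2+3L^2q_t+6\gamma^{2t}LF .$$
Multiply by $\eta/6$, sum over $t$, and use $\eta L\le\lambda$. This gives
$$\frac\eta6\sum_{t=1}^T\mathbb E\|\nabla f(X_{t+1})\|_{\lambda*}^2\le7F+\tfrac32\eta\lambda\sigma^2T .\qquad ∎$$

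### Proof of Proposition 4.7

Replacing $f$ by $\varsigma^2f(\cdot/\varsigma)$ preserves $L$ and scales the trajectory and the minimiser by $\varsigma$. It therefore suffices to find an objective with minimiser $Re_0$, for some $R>0$, such that $f(\hat X)-f^\star\ge\varepsilon LR^2/3072$.

*The objective.* Put

$$N=kT,\quad \kappa=\frac{aL}3,\quad c=\frac N\kappa,\quad H'=\frac H{1-\beta},\quad g=\sqrt{c/H'},\quad R=4gH' .$$

Then $gR=4c$ and $R^2=16cH'$. The hypothesis gives $\kappa H'=KL/3\ge1$, so $g^2\le N$.

For $b>0$, define $\psi_b$ by $\psi_b(0)=0$ and $\psi_b'(y)=\min\{\frac12,-b+\kappa y_+\}$. It is convex and $\kappa$-smooth. For all $y$,

$$\psi_b(y)\ge-\frac{b^2}{2\kappa},\qquad \psi_b(y)\ge\frac y2-\frac{(b+1/2)^2}{2\kappa}. \tag{13}$$

On coordinates $x_0,\dots,x_N$, let

$$\Phi(X)=\psi_g(x_0-R)+\sum_{i=1}^N\psi_1(x_i),\qquad f=\frac1a\,\chi_c\circ\Phi .$$

The function $f$ is convex and nonnegative, and it vanishes at $Re_0$. Since $\|\nabla\Phi\|^2\le2N$, the gradient of $af$ has Lipschitz constant at most $\kappa+2N/c=aL$.

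*Every update is positive and large.* Let
$$s_t=\chi_c'(\Phi(X_t))\in[0,1],\qquad u_t=\sum_{j=1}^t\gamma^{t-j}s_j .$$
At step $t$, each entry of $-B_t$ receives an input of at least $-s_t/2$. A coordinate $i\ge1$ that has never been selected is still at $0$, so its entry in $-B_t$ equals $u_t$. For $t\le T$ at least $k$ such coordinates remain. Every selected entry therefore has magnitude at least $u_t$.

We claim that all entries of $-B_t$ are at least $-u_t/2$, and that all selected entries are at least $u_t$. If this holds at time $t-1$, the entries carried forward are at least $-\gamma u_{t-1}/2$. That gives the first part at time $t$. The second part follows from the bound on magnitudes. Thus $-M_t$ is entrywise nonnegative, and its entries sum to at least $ku_t$.

*The useful coordinate advances slowly.* Put $\Lambda_t=\sum_{j=0}^{t-1}\gamma^j$. Let $m_t\ge0$ be entry $0$ of $-M_t$, and let $Z_t=\sum_{j=1}^t\gamma^{t-j}m_j$, with $Z_t=0$ for $t\le0$.

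The input to coordinate $0$ is at most $g$. Its entry in $-B_t$ is therefore at most $g\Lambda_t+(\beta-\gamma)Z_{t-1}$. If it is selected, then $Z_t\le g\Lambda_t+\beta Z_{t-1}$. If not, then $Z_t=\gamma Z_{t-1}$. By induction, $Z_t\le g\Lambda_t/(1-\beta)$.

Write $x_{0,j}\ge0$ for coordinate $0$ of $X_j$. Exchanging the order of summation gives

$$\sum_{j=1}^t\gamma^{t-j}x_{0,j}=\sum_{i=0}^{t-1}\rho^iZ_{t-1-i}\le gH'\Lambda_t=\frac R4\Lambda_t .$$

If $x_{0,j}\le R/2$, then (13) gives $\Phi(X_j)\ge gR/2-N/(2\kappa)\ge c$, so $s_j=1$. Hence $1-s_j\le2x_{0,j}/R$ for every $j$. Combining this with the last display gives $u_t\ge\Lambda_t/2$.

*The output overshoots.* We have $\Lambda_T\ge T/(1+\lambda T)$, and so $\Lambda_j\ge j\Lambda_T/T\ge j/(1+\lambda T)$. Chebyshev's sum inequality gives

$$\sum_{j=1}^t\rho^{t-j}\Lambda_j\ge\frac{H_t}t\sum_{j=1}^t\Lambda_j\ge\frac{Ht^2}{2T(1+\lambda T)} .$$

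Also $\sum_t\pi_tt^2\ge T^2/4$. By (7), the entries of $\hat X$ therefore satisfy

$$\sum_{i=0}^N\hat x_i\ge\frac{kHT}{16(1+\lambda T)}=\frac{KL\varepsilon}{48}\,c .$$

We next check that $\psi_g(\hat x_0-R)\ge\hat x_0/2-2c-9c/8$. If $g\ge1$, then $R\le4c$, and this follows from (13) and $g^2\le N$. If $g<1$, coordinate $0$ is never selected, because its entry is $gu_t<u_t$. Then $\hat x_0=0$ and the inequality is immediate.

Applying (13) to the remaining coordinates, and then $\chi_c(y)\ge y-c/2$, gives

$$af(\hat X)\ge\frac12\sum_{i=0}^N\hat x_i-5c\ge\Big(\frac{KL\varepsilon}{96}-5\Big)c\ge\frac{KL\varepsilon}{192}\,c .$$

Since $aR^2=16cK$, we conclude that $f(\hat X)\ge\varepsilon LR^2/3072$. ∎

### Proof of Theorem 5.1

Put $e_t=b_t-M_t$ and $c_t=\gamma e_{t-1}-\lambda X_t$. Then (8) reads $b_t=c_t+\eta G_t$, with $c_1=0$. Let $\delta=\lambda/\gamma$, so that $\lambda\le\delta\le2\lambda\le1$. Define

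$$V(x,e)=\|x-e-X^\star\|^2+\|e\|^2,\qquad \Psi_t=V(X_t,c_t)+4\delta\|c_t\|^2 .$$

We follow $V$ through the three parts of a step.

*Gradient.* Direct expansion gives

$$V(X_t,b_t)=V(X_t,c_t)-2\eta\langle G_t,X_t-X^\star-2c_t\rangle+2\eta^2\|G_t\|^2 . \tag{14}$$

*Compression.* Subtracting $M_t$ from both arguments leaves the first square unchanged. Lemma 3.1 gives $\|e_t\|^2\le\|b_t\|^2-\theta h_t^2$. Hence

$$V(X_t-M_t,e_t)\le V(X_t,b_t)-\theta h_t^2 .$$

*Decay.* Write $x'=X_{t+1}$, $c'=c_{t+1}$ and $y=\delta(x'+c')$. The definitions give $X_t-M_t=(1+\delta)x'$ and $e_t=c'+y$. Thus $X_t-M_t-e_t=x'-c'-\delta c'$. On expanding the two squares, the terms in $\langle c',x'\rangle$ cancel:

$$V(X_t-M_t,e_t)=V(x',c')+(4\delta+\delta^2)\|c'\|^2+2\delta\langle c',X^\star\rangle+\|y\|^2 .$$

By Lemma 3.1, $|\langle e_t,X^\star\rangle|\le h_tD+\|M_t\|R\le2h_tD$. Since $c'=e_t-y$,
$$2\delta\langle c',X^\star\rangle+\|y\|^2\ge-4\delta h_tD-\delta^2R^2 .$$

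Combining the compression and decay steps gives

$$\Psi_{t+1}\le V(X_t,b_t)-\theta h_t^2+4\delta h_tD+\delta^2R^2\le V(X_t,b_t)+\frac{5\delta^2D^2}\theta . \tag{15}$$

Because $\delta\le8\eta L$ and $\theta\ge(1-\beta)/2$, we have $2\eta^2\sigma^2+5\delta^2D^2/\theta\le\eta^2\Sigma^2$.

*Summation.* Let $F_t=f(X_t)-f^\star$ and $\nabla_t=\nabla f(X_t)$. Strong convexity gives
$$\langle\nabla_t,X_t-X^\star\rangle\ge F_t+\frac\mu2\|X_t-X^\star\|^2 .$$
Using $1+1/\delta=1/\lambda$, $\|\nabla_t\|^2\le2LF_t$ and $\lambda=4\eta L$, we also have

$$4\eta\langle\nabla_t,c_t\rangle+2\eta^2\|\nabla_t\|^2\le2\delta\|c_t\|^2+\frac{2\eta^2}\lambda\|\nabla_t\|^2\le2\delta\|c_t\|^2+\eta F_t .$$

Taking the conditional expectation of (14) and (15) now gives

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta F_t-\eta\mu\|X_t-X^\star\|^2-2\delta\|c_t\|^2+\eta^2\Sigma^2 .$$

Finally, $\Psi_t\le2\|X_t-X^\star\|^2+7\|c_t\|^2$ and $\eta\mu/2\le\delta/8$. Therefore

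$$\mathbb E\Psi_{t+1}\le(1-\eta\mu/2)\,\mathbb E\Psi_t-\eta\,\mathbb EF_t+\eta^2\Sigma^2 .$$

Multiply by $\omega_t$ and sum over $t=1,\dots,T$. The terms in $\Psi$ telescope, and $\Psi_1=R^2$. Dividing by $\eta\Omega$ proves the theorem. ∎
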